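# Generalized cross-validation for nonlinear global Fréchet regression and the curvature of the response space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlinear global Fréchet regression predicts a random object by a Fréchet mean with kernel ridge weights. Its convergence theory treats the ridge parameter as deterministic, while the method selects it by generalized cross-validation (GCV). We study how far consistency extends to the selected parameter. Take a compact response space, a predictor uniform on the circle, weakly continuous conditional laws with unique Fréchet means, and periodic Sobolev kernels of order between $1/2$ and $1$. Let GCV search over arbitrarily small ridge parameters. We prove that the tuned estimator is consistent for all such kernels and laws if and only if the response space is a Hadamard space. Necessity comes from an identity: the average of the population GCV curve falls short of the noise level by exactly the defect in Sturm's variance characterization of nonpositive curvature. On a non-contractible space, such as a sphere, each of these kernels fails for some law. So does each criterion that inflates the training error by a factor $1+o(\sqrt h)$, where $h$ is the average leverage. The counterexamples can be chosen with the response independent of the predictor and with quadratic growth of the Fréchet objective.

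## 1 Introduction

Distributions, networks, directions and shapes are naturally recorded as points of a metric space $(\Omega_Y,d)$. For a response $Y$ of this kind and a predictor $X$, the usual regression target is the conditional Fréchet mean
$$
f_\oplus(x)=\operatorname{argmin}_{y\in\Omega_Y}E[d^2(Y,y)\mid X=x].
$$
Petersen and Müller (2019) built estimators from Fréchet means with linear and local linear weights. Bhattacharjee, Li and Xue (2025), henceforth BLX, introduced the weak conditional Fréchet mean. Its estimator uses kernel ridge weights, so the predictor may itself be a random object.

Theorems 7 and 8 of BLX give consistency and a rate for a deterministic ridge parameter, with no restriction on the sign of the curvature of $\Omega_Y$. In their Section 4.3, the parameter $\epsilon$ is chosen by minimizing
$$
\mathrm{GCV}(\epsilon)=\frac{n^{-1}\sum_{i=1}^n d^2(Y_i,\hat Y_i)}{(1-\operatorname{tr}H/n)^2},\tag{1}
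$$
where $\hat Y_i$ are the fitted objects and $H$ is the ridge hat matrix. A natural improvement of their theory would be to cover this choice.

For real responses, GCV (Golub, Heath and Wahba, 1979) is well understood. Li (1986) gave conditions for its asymptotic optimality. Misiakiewicz and Saeed (2024) showed, under spectral and concentration conditions, that it tracks the test error of kernel ridge regression uniformly down to $\epsilon=0$. Known shortcomings arise from heteroscedasticity (Andrews, 1991), ensembling (Bellec et al., 2025) and early stopping (Patil, Wu and Tibshirani, 2024). For random objects, Seo, Kim and Kim (2026) recently obtained rates for a related estimator, again with the ridge parameter fixed in advance. We know of no earlier analysis of (1) on curved spaces.

In this work, we show that the geometry of the response space decides whether the improvement is possible. The setting is a compact response space, a uniform predictor on the circle, weakly continuous conditional laws with unique means, and a family of fractional Sobolev kernels. The search for $\epsilon$ has no positive lower limit. On every Hadamard space, GCV is consistent for every kernel in the family, without source, entropy or constant variance assumptions. On every other space, there is a response with at most five values, independent of $X$, for which GCV is inconsistent with all sufficiently rough kernels in the family. The ridge weights of these kernels are nonnegative, so negative weights play no part in the failure.

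We also prove a lower bound on the size of any repair based on the trace. If $\Omega_Y$ is not contractible, no kernel in the family is consistent for all laws when the training error is inflated by a factor $1+o((\operatorname{tr}H/n)^{1/2})$. This covers GCV, the Akaike criterion, and their versions with the degrees of freedom multiplied by any constant.

Section 2 fixes the setting. Section 3 introduces the population GCV curve and relates it to curvature. Section 4 describes the estimator and its tuning, and Section 5 contains the convergence results. Section 6 discusses their scope. The proofs are collected in the Appendix.

## 2 Random objects and kernels

### 2.1 The response

The following assumption is in force throughout.

**Assumption 1.** The metric space $(\Omega_Y,d)$ is compact. Its diameter is denoted by $D$.

Let $\nu_x$ be the law of $Y$ given $X=x$, and put
$$
J(x,y)=\int d^2(z,y)\,\nu_x(dz),\qquad V(x)=\min_yJ(x,y),\qquad V=EV(X).
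$$
We call $V$ the noise level. It is the smallest possible mean squared error in predicting a new response.

### 2.2 The predictor

Let $\kappa$ be a positive definite kernel on the predictor space, $\mathcal M_X$ its reproducing kernel Hilbert space, and $\phi_x=\kappa(\cdot,x)$. For a function $g$, write $|g|_\kappa=\inf_{c\in\mathbb R}\|g-c\|_{\mathcal M_X}$. Theorem 2 below allows general kernels. The consistency results use the following family.

**Assumption 2.** $X$ is uniform on $\mathbb T=\mathbb R/\mathbb Z$ and, for some $0<\alpha<1$,
$$
\kappa(x,x')=\kappa_\alpha(x,x')=2\sum_{l\ge1}l^{-1-\alpha}\cos\{2\pi l(x-x')\}.
$$

Here $\mathcal M_X$ consists of the mean-zero functions in the Sobolev space of order $(1+\alpha)/2$. It is dense in $L_2(\mathbb T)$ modulo constants. By Corollary 4 of BLX, the weak conditional Fréchet mean therefore equals $f_\oplus$ whenever it is defined.

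**Assumption 3.** The map $x\mapsto\nu_x$ is weakly continuous, and each $J(x,\cdot)$ has a unique minimizer $f_\oplus(x)$.

## 3 The population GCV curve

### 3.1 The curve and its average

Consider an idealized smoother that gives weight $h$ to the observation being fitted and spreads the remaining weight according to the true conditional law.

**Definition 1.** For $0<h<1$, let $y_h(x,z)$ be a measurable minimizer of $y\mapsto h\,d^2(z,y)+(1-h)J(x,y)$. The population GCV curve is
$$
\Gamma(h)=\frac{E\,d^2(Y,y_h(X,Y))}{(1-h)^2}.
$$

**Definition 2.** Let $Y'$ be a conditionally independent copy of $Y$ given $X$. The variance defect is $\Delta=2V-E\,d^2(Y,Y')$.

In a convex subset of a Hilbert space, $\Gamma\equiv V$ and $\Delta=0$. In general $\Gamma$ has no closed form, but its average does.

**Theorem 1.** *Under Assumption 1, for every law of $(X,Y)$,*
$$
\int_0^1\Gamma(h)\,dh=V-\Delta.
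$$

The proof differentiates a Moreau envelope in its parameter, a device from the theory of gradient flows (Ambrosio, Gigli and Savaré, 2008, Section 3.1). When $\Delta>0$, the theorem says that some amount of overfitting receives a score below the noise level.

### 3.2 Relation with nonpositive curvature

**Definition 3.** A complete metric space is a Hadamard space, or global nonpositive curvature space, if for all points $a,b$ there is a point $m$ such that
$$
d^2(z,m)\le\tfrac12d^2(z,a)+\tfrac12d^2(z,b)-\tfrac14d^2(a,b)\quad\text{for all }z.\tag{2}
$$

Sturm (2003, Theorem 4.9) characterized these spaces by the inequality $\Delta\le0$ for all laws. We need the following form of his result, and include its short proof.

**Proposition 1.** *If the compact space $\Omega_Y$ is not Hadamard, there is a response $Y$, independent of $X$ and taking at most five values, such that $\Delta>0$ and*
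$$
J(x,y)-V\ge\tfrac12d^2(y,f_\oplus(x))\quad\text{for all }x,y.
$$

On Hadamard spaces, the leave-one-out identity behind GCV survives as an inequality. It is an estimate of a familiar type for proximal maps of strongly convex functions.

**Lemma 1.** *Let $\Omega_Y$ be Hadamard, let $\tilde y$ be the Fréchet mean of a law $\mu$, and let $\hat y$ be that of $h\delta_z+(1-h)\mu$, where $0\le h\le1$. Then $d(z,\hat y)\ge(1-h)\,d(z,\tilde y)$.*

Together, these results show that $\Gamma\ge V$ for all laws if and only if $\Omega_Y$ is Hadamard.

*Example 1.* The distributions on a compact interval with the Wasserstein-2 metric form a compact Hadamard space. So do correlation matrices with the Frobenius metric, and compact metric trees.

*Example 2.* Let $\Omega_Y$ be a sphere of dimension at least two, with the geodesic metric. Then $\Delta>0$ unless $\nu_X$ is almost surely carried by a great circle.

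To see this, condition on $X=x$. Let $v,v'$ be shortest preimages of $Y,Y'$ under the exponential map at a minimizer of $J(x,\cdot)$, chosen by the same rule. This map is 1-Lipschitz, so $E\|v\|^2=V(x)\le E\|v-a\|^2$ for every tangent vector $a$. Hence $Ev=0$ and
$$
E\,d^2(Y,Y')\le E\|v-v'\|^2=2V(x).
$$
The exponential map strictly contracts nonradial directions away from the origin. The inequality is therefore strict if $v,v'$ are linearly independent with positive probability.

## 4 Estimation

### 4.1 Kernel ridge weights

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, and put $U_i(y)=d^2(Y_i,y)$. Let $K$ be the Gram matrix, $Q=I-n^{-1}1_n1_n^\top$, $G=QKQ$ and $\hat\mu=n^{-1}\sum_i\phi_{X_i}$. For $\epsilon>0$, define
$$
w(x)=n^{-1}1_n+(G+\epsilon I)^{-1}b(x),\qquad b_j(x)=\langle\phi_{X_j}-\hat\mu,\phi_x-\hat\mu\rangle,
$$
$$
J_\epsilon(x,y)=\sum_jw_j(x)U_j(y),\qquad \hat f_\epsilon(x)\in\operatorname{argmin}_yJ_\epsilon(x,y).\tag{3}
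$$
Ties are broken by any fixed Borel rule that depends only on the function $J_\epsilon(x,\cdot)$. The vectors $w(X_i)$ are the rows of
$$
H=n^{-1}1_n1_n^\top+G(G+\epsilon I)^{-1}.
$$

This is the estimator of BLX with the Tikhonov inverse $(\hat\Sigma_{XX}+n^{-1}\epsilon I)^{-1}$. Their coordinate formula regularizes a second time when it expands $\phi_x$. We use the operator definition, whose hat matrix is the one in their criterion.

### 4.2 Selection of the ridge parameter

Write $\hat Y_i=\hat f_\epsilon(X_i)$, $\bar h=\operatorname{tr}H/n$ and $T_n(\epsilon)=n^{-1}\sum_id^2(Y_i,\hat Y_i)$. Then $\mathrm{GCV}=T_n/(1-\bar h)^2$.

Fix a deterministic upper limit $\bar\epsilon_n=o(n)$ that is bounded away from zero; a constant is allowed. A *GCV choice* is any measurable $\hat\epsilon$ that minimizes (1) over $(0,\bar\epsilon_n]$ to within $1/n$.

A choice $\hat\epsilon$ is *consistent* if $d(\hat f_{\hat\epsilon}(x),f_\oplus(x))=o_P(1)$ for every $x$. Under Assumption 2, consistency implies that the risk
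$$
\mathcal R_n(\hat\epsilon)=E\int_{\mathbb T}d^2(\hat f_{\hat\epsilon}(x),f_\oplus(x))\,dx
$$
tends to zero. Our negative results bound this risk away from zero.

## 5 Convergence results

### 5.1 Underestimation of the noise level

We first transfer Theorem 1 to the sample, under conditions of the kind used by BLX.

**Assumption 4.** (a) $B=\sup_y|J(\cdot,y)|_\kappa$ is finite. (b) Either $Y$ takes finitely many values, or $\int_0^1\{1+\log N(u,\Omega_Y,d)\}^{1/2}du<\infty$, where $N(u,\Omega_Y,d)$ is the covering number.

If $Y$ is independent of $X$, then $B=0$.

**Definition 4.** The kernel has a $(k,R,\tau)$-splitting if $\kappa=\kappa'+\kappa''$ for positive semidefinite kernels such that $\kappa'$ has rank at most $k$, $\kappa''(x,x)\equiv\tau>0$, and $E\kappa''(X_1,X_2)^2\le\tau^2/R$.

Such splittings are standard in the study of interpolation, where $R$ is an effective rank (Bartlett et al., 2020; Misiakiewicz and Saeed, 2024).

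**Theorem 2.** *Suppose Assumptions 1 and 4 hold and $\Delta>0$. There are constants $t,C>0$, depending only on $\Omega_Y$ and the law of the random measure $\nu_X$, such that for every $n\ge2$ and every $(k,R,\tau)$-splitting,*
$$
P\{\mathrm{GCV}(\tau/t)>V-\Delta/2\}\le C\Big\{\Big(\frac{k+1}n+\frac nR\Big)^{1/2}+B\sqrt\tau\Big\}.
$$

*Example 3.* Let $X$ be uniform on the unit sphere of $\mathbb R^p$, and let $\kappa$ be a Gaussian kernel with any deterministic bandwidth. Then $\kappa(x,x')=\sum_{l\ge0}a_l\langle x,x'\rangle^l$ with $a_l>0$. Let $\kappa'$ consist of the first two terms. Since $|\kappa''(x,x')|\le\tau\langle x,x'\rangle^2$ and $E\langle X_1,X_2\rangle^4\le3/p^2$, we may take $k=p+1$ and $R=p^2/3$. Also, $\tau\le1$.

Suppose $Y$ is independent of $X$, with a fixed law having $\Delta>0$ and a unique mean. If $n/p\to\infty$, $n/p^2\to0$ and $\bar\epsilon_n\to\infty$, every GCV choice satisfies $T_n(\hat\epsilon)\le V-\Delta/2+o_P(1)$. Minkowski's inequality then gives
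$$
\frac1n\sum_id^2(\hat f_{\hat\epsilon}(X_i),f_\oplus(X_i))\ge\frac{\Delta^2}{16V}-o_P(1).
$$
Thus the fitted values are inconsistent. By Example 2, this applies to every spherical law with a unique mean that is not carried by a great circle.

### 5.2 Consistency of the tuned estimator

For Sobolev kernels, a training error below the noise level also damages predictions at new points. Rakhlin and Zhai (2019) proved a related statement for real-valued interpolation.

**Proposition 2.** *Suppose Assumptions 1–3 hold, and let $\hat\epsilon\in(0,\bar\epsilon_n]$ be any measurable choice.*

1. *If $n^\alpha\hat\epsilon\to\infty$ in probability, then $\hat\epsilon$ is consistent.*
2. *If $\liminf_nP\{T_n(\hat\epsilon)\le V-c\}>0$ for some $c>0$, then $\liminf_n\mathcal R_n(\hat\epsilon)>0$.*

By part 1, the search range contains consistent choices on every compact space. The failures below are therefore caused by the selection rule.

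**Theorem 3.** *Suppose Assumptions 1–4 hold with some kernel $\kappa_{\alpha_1}$, and $\Delta>0$. There is $\alpha_0\in(0,\alpha_1]$ such that, for each kernel $\kappa_\alpha$ with $\alpha<\alpha_0$, every GCV choice satisfies $\liminf_n\mathcal R_n(\hat\epsilon)>0$.*

The next theorem is our main result.

**Theorem 4.** *Suppose Assumptions 1 and 2 hold.*

1. *If $\Omega_Y$ is Hadamard, every GCV choice is consistent, for every $\alpha\in(0,1)$ and every law satisfying Assumption 3.*
2. *If $\Omega_Y$ is not Hadamard, then for the law in Proposition 1 and all sufficiently small $\alpha$, every GCV choice satisfies $\liminf_n\mathcal R_n(\hat\epsilon)>0$.*

*Hence GCV is consistent for all these kernels and laws if and only if $\Omega_Y$ is Hadamard.*

In part 2, the cross-covariance operators of BLX vanish, so their smoothness conditions hold with every exponent. Their separation and growth conditions on the population objective also hold, with growth exponent two. Additional smoothness therefore cannot restore consistency. Part 2 applies even to an arbitrarily small spherical cap.

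### 5.3 A lower bound for trace corrections

One might try to repair (1) by charging more for the degrees of freedom. Consider criteria $T_n(\epsilon)\,\Xi(\bar h)$, where $\Xi:[0,1)\to[1,\infty]$ is measurable. The value $\Xi=\infty$ excludes the corresponding $\epsilon$ from the search.

**Theorem 5.** *Suppose Assumptions 1 and 2 hold, with any $\alpha\in(0,1)$, and $\Omega_Y$ is not contractible. Let $\Xi(h)=1+o(\sqrt h)$ as $h\to0$. There are $s>0$ and a response $Y$ independent of $X$, with*
$$
J(x,y)-V\ge s\,d^2(y,f_\oplus(x))\quad\text{for all }x,y,
$$
*such that every measurable $\hat\epsilon$ minimizing $T_n\Xi(\bar h)$ over $(0,\bar\epsilon_n]$ to within $1/n$ satisfies $\liminf_n\mathcal R_n(\hat\epsilon)>0$.*

The theorem applies to every closed Riemannian manifold of positive dimension, including flat tori. It covers $\Xi(h)=e^{ch}$ and $\Xi(h)=(1-ch)_+^{-2}$ for every $c>0$, even when the search is confined to $\bar h\le h_0$ for a fixed $h_0>0$.

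For linear smoothers of real responses, the minimal penalty is of order $\bar h$ (Birgé and Massart, 2007; Arlot and Bach, 2009). The larger order here comes from nearly tied Fréchet means, much as square-root penalties arise in classification without a margin.

## 6 Discussion

For the kernels and design in Assumption 2, consistency extends from deterministic tuning to GCV exactly on Hadamard spaces. On non-contractible spaces, no multiplicative trace correction of order $o(\sqrt{\bar h})$ suffices.

The negative results concern a search that reaches ridge parameters of order $n^{-\alpha}$. They do not contradict the theorems of BLX for deterministic tuning. By Proposition 2, a fixed finite grid is eventually safe, whichever of its points is selected. For the grid of BLX, whose lower end is $10^{-6}$, this protection begins only when $n^\alpha$ is of order $10^6$.

Several questions remain open. Part 1 of Theorem 4 uses the uniform design and the positivity of the weights, and gives no rate. For the Gaussian kernel, we prove failure only at the sample points and in the regime of Example 3. We also do not know whether a correction of exact order $\sqrt{\bar h}$, combined with a cap on $\bar h$, is sufficient.

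## Appendix: Proofs

Probabilities and expectations of suprema are taken as outer ones where necessary. We often use the Efron–Stein inequality in the following form: if changing the $j$th of several independent arguments changes $Z$ by at most $c_j$, then $\operatorname{var}Z\le\sum_jc_j^2$.

We also use two facts from Sturm (2003, Propositions 4.3–4.4 and Theorem 6.3). In a compact Hadamard space, each law $\mu$ has a unique Fréchet mean $m_\mu$, and
$$
\int d^2(z,y)\,\mu(dz)\ge\int d^2(z,m_\mu)\,\mu(dz)+d^2(y,m_\mu).\tag{4}
$$
Moreover, $\mu\mapsto m_\mu$ is 1-Lipschitz for the Wasserstein-1 distance.

### A.1 Proofs for Section 3

**Proof of Theorem 1.** For $t\ge0$, put
$$
\psi(t;x,z)=\min_y\{t\,d^2(z,y)+J(x,y)\},\qquad\Psi(t)=E\psi(t;X,Y).
$$
Both functions are concave in $t$, with slopes in $[0,D^2]$, and $\Psi(0)=V$. A minimizer $y$ satisfies $t\,d^2(z,y)\le D^2$ and $J(x,y)\le\psi(t;x,z)\le J(x,z)$. Hence $\Psi(t)\to EJ(X,Y)=2V-\Delta$ as $t\to\infty$.

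For $t=h/(1-h)$, the point $y_h$ attains the minimum. Therefore
$$
\Psi(t')\le\Psi(t)+(t'-t)E\,d^2(Y,y_h(X,Y))\quad\text{for all }t'\ge0.
$$
It follows that $\Gamma(h)=(1+t)^2\Psi'(t)$ wherever $\Psi$ is differentiable, which is outside a countable set. Since $dt=(1+t)^2dh$, we obtain $\int_0^1\Gamma=\int_0^\infty\Psi'=V-\Delta$. ∎

**Proof of Proposition 1.** For a law $\nu$, write $V_\nu$ for its Fréchet variance and $W_\nu=\iint d^2\,d\nu\,d\nu$. Suppose that $V_\nu\le W_\nu/2$ whenever $\nu$ is carried by at most four points. We derive (2).

Let $\ell=d(a,b)$ and $F(y)=\{d^2(a,y)+d^2(b,y)\}/2$. Then $F\ge\ell^2/4$, with equality exactly at midpoints of $a$ and $b$. The law $\nu_0=(\delta_a+\delta_b)/2$ has $W_{\nu_0}/2=\ell^2/4$, so a midpoint $m$ exists. If $m'$ is another, the law $(\delta_a+\delta_b+\delta_m+\delta_{m'})/4$ gives
$$
\ell^2/8+d^2(m,m')/8\le\ell^2/8+d^2(m,m')/16.
$$
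Thus $m'=m$.

Now let $m_s$ be a mean of $(1-s)\nu_0+s\delta_z$. Then
$$
(1-s)\ell^2/4+s\,d^2(z,m_s)\le(1-s)^2\ell^2/4+s(1-s)F(z),
$$
so $d^2(z,m_s)\le(1-s)\{F(z)-\ell^2/4\}$. By compactness and uniqueness of the midpoint, $m_s\to m$ as $s\to0$. This proves (2).

A space that is not Hadamard therefore carries a law $\nu$ on at most four points with $2V_\nu>W_\nu$. Let $m$ be one of its means, and give $Y$ the law $(\nu+\delta_m)/2$. The growth inequality is immediate, and direct calculation gives $\Delta=(2V_\nu-W_\nu)/4>0$. ∎

**Proof of Lemma 1.** Put $a=d(z,\hat y)$, $s=d(z,\tilde y)$ and $F(y)=\int d^2(\cdot,y)\,d\mu$. Applying (4) to the mixture and then to $\mu$ gives
$$
hs^2+(1-h)F(\tilde y)\ge ha^2+(1-h)F(\tilde y)+(2-h)d^2(\hat y,\tilde y).
$$
Hence $h(s^2-a^2)\ge(2-h)(s-a)^2$. If $a<s$, division by $s-a$ yields $a\ge(1-h)s$. If $a\ge s$, there is nothing to prove. ∎

### A.2 Properties of the weights

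Let $\Phi v=\sum_jv_j(\phi_{X_j}-\hat\mu)$, so that $G=\Phi^*\Phi$. Define
$$
L=(I-H)/\epsilon=Q(G+\epsilon I)^{-1},
$$
$$
\sigma_\epsilon^2(x)=\min_{1_n^\top a=1}\Big\{\Big\|\phi_x-\sum_ja_j\phi_{X_j}\Big\|^2+\epsilon\|a\|^2\Big\}.\tag{5}
$$
Clearly $\sigma_\epsilon(x)$ is nondecreasing in $\epsilon$. Write $a=n^{-1}1_n+v$ with $v\perp1_n$. The objective becomes $\|\phi_x-\hat\mu-\Phi v\|^2+\epsilon\|v\|^2+\epsilon/n$, so the minimum is attained at $a=w(x)$. Consequently,
$$
\epsilon\|w(x)\|^2\le\sigma_\epsilon^2(x),\qquad\Big|g(x)-\sum_jw_j(x)g(X_j)\Big|\le|g|_\kappa\,\sigma_\epsilon(x).\tag{6}
$$
The identity $(I-H)G(I-H)+\epsilon H^2=\epsilon H$ and differentiation give
$$
\sigma_\epsilon^2(X_i)=\epsilon H_{ii},\qquad\epsilon\,\partial_\epsilon w=-(I-H)w,\qquad\partial_\epsilon L=-L^2.\tag{7}
$$
Finally, the normal equations for ridge regression with an intercept give, for $u\in\mathbb R^n$,
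$$
u^\top Lu=\min_g\Big\{\epsilon^{-1}\sum_j(u_j-g(X_j))^2+|g|_\kappa^2\Big\}.\tag{8}
$$
The unique minimizer is $g=u^\top w(\cdot)$. Relations (5)–(8) hold for any kernel.

Under Assumption 2, Parseval's identity gives
$$
|g|_\kappa^2=\sum_{l\in\mathbb Z}|l|^{1+\alpha}|\hat g_l|^2=c_\alpha\int_{\mathbb R}\int_{\mathbb T}\frac{(g(x+u)-g(x))^2}{|u|^{2+\alpha}}\,dx\,du.\tag{9}
$$
Write $|x-x'|$ for distance on $\mathbb T$. For $0<r\le1/2$, let $\Lambda_{x,r}(x')=(1-|x-x'|/r)_+$. Then
$$
\|\phi_x-\phi_{x'}\|^2\le C|x-x'|^\alpha,\qquad|\Lambda_{x,r}|_\kappa^2\le Cr^{-\alpha}.\tag{10}
$$
The first bound follows by summing $l^{-1-\alpha}\min(1,l^2|x-x'|^2)$. For the second, the inner integral in (9) is at most $Cr\min(1,u^2/r^2)$.

Let $r_i$ be the distance from $X_i$ to its nearest neighbor in the sample.

**Lemma 2.** *Under Assumption 2, the following hold with constants depending only on $\alpha$.*

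1. *$w_j(x)\ge0$ and $H_{ij}\le H_{ii}$. In particular, $\sum_{j\ne i}|L_{ij}|=L_{ii}$.*
2. *$(2\epsilon+Cr_i^\alpha)^{-1}\le L_{ii}\le Cr_i^{-\alpha}$.*
3. *If $L^{(j)}$ is computed without $X_j$, with the same $\epsilon$, then $\sum_{i\ne j}|L_{ii}-L^{(j)}_{ii}|\le L_{jj}$.*
4. *Let $n^{-\alpha}\le\epsilon\le\bar\epsilon_n$ and $N=(n^\alpha\epsilon)^{1/(1+\alpha)}$. Let $\xi$ be a fixed point or $X_1$. For all large $n$,*
$$
E\sigma_\epsilon^2(\xi)\le C(N/n)^\alpha,\quad E\|w(\xi)\|^2\le C/N,\quad E\bar h\le C/N,\quad E\|w(X_1)\|\ge c/\sqrt N.
$$

**Proof.** *Part 1.* By (9), truncation does not increase $|g|_\kappa$. Take $u$ in (8) to be the $i$th unit vector, so that the minimizer is $g=w_i(\cdot)$. Replacing $g$ by $\max(g,0)$ cannot increase the objective, so $g\ge0$ by uniqueness. Replacing it by $\min\{g,g(X_i)\}$ shows in the same way that $g\le H_{ii}$. The remaining claims follow because $H$ is symmetric with unit row sums.

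*Part 2.* With the same $u$, insert $g=\Lambda_{X_i,r_i}$ in (8) for the upper bound. For the lower bound, let $X_j$ be the nearest neighbor of $X_i$ and write
$$
1=\{1-g(X_i)\}+\{g(X_i)-g(X_j)\}+g(X_j).
$$
At the minimizer, Cauchy–Schwarz and (10) give $1\le(2\epsilon+Cr_i^\alpha)L_{ii}$.

*Part 3.* Minimizing (8) over $u_j$ removes observation $j$. Thus $L^{(j)}$ is a Schur complement, and $L_{ii}-L_{ii}^{(j)}=L_{ij}^2/L_{jj}$. Sum over $i\ne j$ and use part 1.

*Part 4.* We have $1\le N=o(n)$ uniformly, and $\epsilon/N=(N/n)^\alpha$. In (5), put equal weights on the $\lceil N\rceil$ points among $X_2,\dots,X_n$ nearest to $\xi$. The farthest is at mean distance $\lceil N\rceil/(2n)$. This gives the first bound by (10) and Jensen's inequality. The next two follow from (6) and (7).

For the last bound, take $r=aN/n$ with a constant $a\ge1$. Then $E\{|\Lambda_{X_1,r}|_\kappa^2\sigma_\epsilon^2(X_1)\}\le Ca^{-\alpha}$, and we fix $a$ to make this at most $1/16$. By (6), part 1 and Markov's inequality, the points within $r$ of $X_1$ carry weight at least $1/2$ with probability at least $3/4$. With probability at least $3/4$, there are at most $12aN$ such points. On the intersection, $\|w(X_1)\|\ge(48aN)^{-1/2}$. ∎

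### A.3 Proof of Theorem 2

By Theorem 1 and its proof, there is a differentiability point $t>0$ of $\Psi$ with $(1+t)^2\Psi'(t)\le V-\Delta$. Put $h=t/(1+t)$, and fix $t'\in(0,t)$ such that
$$
\frac{\Psi(t)-\Psi(t')}{t-t'}\le(1-h)^2(V-3\Delta/4).\tag{11}
$$
Take $\epsilon=\tau/t$.

*Step 1: the hat matrix is close to $hI$.* Let $K',K''$ be the Gram matrices of $\kappa',\kappa''$. On $1_n^\perp\cap\ker K'$, which has codimension at most $k+1$, the quadratic forms of $G$ and $K''$ agree. Let $\lambda_i'$ be the eigenvalues of this restriction. Then $\sum_i(\lambda_i'-\tau)^2\le\|K''-\tau I\|_F^2$.

The increasing function $\varphi(\lambda)=\lambda/(\lambda+\epsilon)$ satisfies $|\varphi(\lambda)-h|\le|\lambda-\tau|/\tau$ for $\lambda\ge0$. Apply Cauchy interlacing separately to the positive and negative parts of $\varphi-h$. This gives
$$
\|\varphi(G)-hI\|_F^2\le2(k+1)+\sum_i(\varphi(\lambda'_i)-h)^2.
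$$
The spectrum of $H$ is that of $\varphi(G)$ with one zero replaced by one. Hence
$$
n^{-1}E\|H-hI\|_F^2\le\eta:=(2k+3)/n+n/R,\qquad E|\bar h-h|\le\sqrt\eta.\tag{12}
$$

*Step 2: the objective is close to that in Definition 1.* Put $e_j(y)=U_j(y)-J(X_j,y)$. Conditionally on the predictors, for every $a\in\mathbb R^n$,
$$
E\sup_y\Big|\sum_ja_je_j(y)\Big|\le C_0\|a\|.\tag{13}
$$
Under the entropy condition, this is Dudley's bound (van der Vaart and Wellner, 1996, Corollary 2.2.8). Indeed, the $e_j$ are independent, centered, bounded by $D^2$ and $4D$-Lipschitz. If $Y$ has finitely many values $z_l$, (13) follows from
$$
e_j(y)=\sum_l(\mathbf 1\{Y_j=z_l\}-\nu_{X_j}\{z_l\})\,d^2(z_l,y).
$$

Now
$$
\begin{aligned}
&J_\epsilon(X_i,y)-hU_i(y)-(1-h)J(X_i,y)\\
&\qquad=\sum_j(H-hI)_{ij}e_j(y)+\sum_j(H-I)_{ij}J(X_j,y).
\end{aligned}
$$
Let $\delta_i$ be the supremum over $y$ of the absolute value of this expression, and let $\bar\delta$ be the average of the $\delta_i$. By (6), (7), (12) and (13), $E\bar\delta\le C_0\sqrt\eta+B\sqrt{\tau/t}$.

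*Step 3: the training error.* Write $\psi_i=\psi(\cdot\,;X_i,Y_i)$. Since $\hat Y_i$ minimizes $J_\epsilon(X_i,\cdot)$,
$$
tU_i(\hat Y_i)+J(X_i,\hat Y_i)\le\psi_i(t)+2(1+t)\delta_i.
$$
By definition, $t'U_i(\hat Y_i)+J(X_i,\hat Y_i)\ge\psi_i(t')$. Subtracting and averaging gives
$$
T_n(\epsilon)\le\bar\zeta+\frac{2(1+t)}{t-t'}\bar\delta,\qquad\bar\zeta=\frac1n\sum_i\frac{\psi_i(t)-\psi_i(t')}{t-t'}.
$$
The summands of $\bar\zeta$ are independent, lie in $[0,D^2]$, and have mean bounded by (11).

Thus $\mathrm{GCV}(\epsilon)\le V-\Delta/2$ whenever $|\bar\zeta-E\bar\zeta|$, $\bar\delta$ and $|\bar h-h|$ are below a positive constant depending only on $t,t',D,\Delta$. Markov's inequality finishes the proof, since $E|\bar\zeta-E\bar\zeta|\le D^2n^{-1/2}\le D^2\sqrt\eta$. ∎

### A.4 Proof of Proposition 2

For $M\ge1$, let $I_M=[Mn^{-\alpha},\bar\epsilon_n]$. We first show that, for $\xi$ a fixed point or $X_1$,
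$$
\lim_{M\to\infty}\limsup_nE\sup_{\epsilon\in I_M}\sup_y|J_\epsilon(\xi,y)-J(\xi,y)|=0.\tag{14}
$$
Both objectives are $2D$-Lipschitz in $y$, because the weights are nonnegative. By compactness, it suffices to treat one $y$.

Let $g$ be a trigonometric polynomial uniformly within $\delta$ of $J(\cdot,y)$. By (6), for all $0<\epsilon\le\bar\epsilon_n$,
$$
\Big|\sum_jw_j(\xi)J(X_j,y)-J(\xi,y)\Big|\le2\delta+|g|_\kappa\sigma_{\bar\epsilon_n}(\xi).\tag{15}
$$
The last term tends to zero in mean by Lemma 2, and $\delta$ is arbitrary.

For the noise term, put $Z(\epsilon)=\sum_jw_j(\xi)e_j(y)$, with $e_j$ as in A.3. By (7) and $0\preceq H\preceq I$, both $E|Z(\epsilon)|$ and $E|\epsilon Z'(\epsilon)|$ are at most
$$
D^2E\|w(\xi)\|\le C(n^\alpha\epsilon)^{-1/(2+2\alpha)}.
$$
Since $\sup_{I_M}|Z|\le|Z(\bar\epsilon_n)|+\int_{I_M}|Z'|$, we get $E\sup_{I_M}|Z|\le CM^{-1/(2+2\alpha)}$. This proves (14).

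Assumption 3 and compactness imply that $J$ and $f_\oplus$ are continuous. Hence, for each $\delta>0$, the function $J(x,y)-V(x)$ is bounded away from zero on $\{(x,y):d(y,f_\oplus(x))\ge\delta\}$. Part 1 now follows from (14). Taking $\xi=X_1$, and using exchangeability and the law of large numbers, we also obtain
$$
\lim_{M\to\infty}\limsup_nE\sup_{\epsilon\in I_M}|T_n(\epsilon)-V|=0.\tag{16}
$$

We turn to part 2. Its hypothesis forces $V>0$. By (16), there is $M$ such that the events $\mathcal A_n=\{\hat\epsilon\le Mn^{-\alpha}\}$ satisfy $\liminf_nP(\mathcal A_n)>0$.

Choose $x_0$ and a point $z$ in the support of $\nu_{x_0}$ with $d(z,f_\oplus(x_0))=5b>0$. On an arc around $x_0$, we have $d(z,f_\oplus(x))\ge4b$ and $\nu_x\{y:d(y,z)<b\}\ge p_0>0$. Let $I_0$ be the middle half of this arc.

Fix an integer $N$ and $\eta\in(0,1)$, to be chosen below. For $x\in I_0$, let $\mathcal C_x$ be the event that exactly $N$ predictors lie within $1/n$ of $x$, that all of them lie within $\eta/n$, and that their responses lie within $b$ of $z$. For large $n$,
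$$
P(\mathcal C_x)\ge\binom nN(2\eta p_0/n)^N(1-2/n)^{n-N},
$$
and the right side has a positive limit.

On $\mathcal C_x$, equal weights on these points in (5) give $\sigma_\epsilon^2(x)\le n^{-\alpha}(C\eta^\alpha+M/N)$ for all $\epsilon\le Mn^{-\alpha}$. Applying (6) to $\Lambda_{x,1/n}$ shows that the other points have total weight at most $C(\eta^\alpha+M/N)^{1/2}$. Choose $\eta$ and $N$ to make this at most $b^2/D^2$, which is at most $1/25$.

Then $J_\epsilon(x,z)\le2b^2$, whereas $J_\epsilon(x,y)\ge(24/25)4b^2$ if $d(y,z)>3b$. Thus $d(\hat f_{\hat\epsilon}(x),f_\oplus(x))\ge b$ on $\mathcal A_n\cap\mathcal C_x$.

Let $Z_n=\int_{I_0}\mathbf 1_{\mathcal C_x}dx$. Changing one observation changes $Z_n$ by at most $4/n$, so $\operatorname{var}Z_n=O(1/n)$. Therefore
$$
\mathcal R_n(\hat\epsilon)\ge b^2E(Z_n\mathbf 1_{\mathcal A_n})\ge b^2E(Z_n)P(\mathcal A_n)-O(n^{-1/2}).
$$
The right side has a positive lower limit. ∎

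### A.5 Proof of Theorem 3

For $\alpha\le\alpha_1$, the constant $B$ is no larger than for $\alpha_1$, by (9). Split $\kappa_\alpha$ at frequency $l_0=\lceil\alpha n\rceil$. Then $k=2l_0$ and, as $n\to\infty$,
$$
\tau=2\sum_{l>l_0}l^{-1-\alpha}\sim\frac{2l_0^{-\alpha}}\alpha,\qquad E\kappa''(X_1,X_2)^2=2\sum_{l>l_0}l^{-2-2\alpha}\sim\frac{2l_0^{-1-2\alpha}}{1+2\alpha}.
$$
Thus $\tau\to0$. With $R=\tau^2/E\kappa''(X_1,X_2)^2$, we have
$$
\frac{k+1}n+\frac nR\longrightarrow2\alpha+\frac\alpha{2+4\alpha}<3\alpha.
$$
The constants in Theorem 2 do not depend on $\alpha$. Choose $\alpha_0\le\alpha_1$ with $C\sqrt{3\alpha_0}<1/2$. For $\alpha<\alpha_0$ and large $n$, the point $\tau/t$ is in the search range. With probability at least $1/2$,
$$
T_n(\hat\epsilon)\le\mathrm{GCV}(\hat\epsilon)\le V-\Delta/2+1/n.
$$
Part 2 of Proposition 2 applies. ∎

### A.6 Proof of Theorem 4

Part 2 follows from Proposition 1 and Theorem 3. We prove part 1.

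If $V=0$, the noise terms $e_j$ vanish, and (15) gives consistency for any choice of $\hat\epsilon$. Assume $V>0$. By (16) and Lemma 2, $\mathrm{GCV}(\bar\epsilon_n)\to V$ in probability. We show that for each $M$ there is $c_M>0$ such that
$$
P\Big\{\inf_{0<\epsilon\le Mn^{-\alpha}}\mathrm{GCV}(\epsilon)\ge V+c_M\Big\}\to1.\tag{17}
$$
It follows that $n^\alpha\hat\epsilon\to\infty$ in probability, and Proposition 2 completes the proof.

*Step 1: comparison with leave-one-out errors.* Put $\bar L=n^{-1}\operatorname{tr}L$ and
$$
\rho_i=L_{ii}/\bar L=(1-H_{ii})/(1-\bar h).
$$
Since $\sum_ir_i\le1$, Lemma 2 and Jensen's inequality give, for $\epsilon\le Mn^{-\alpha}$,
$$
\bar L\ge n^\alpha/(2M+C),\qquad\rho_i\le\rho_i^*:=C_M(nr_i)^{-\alpha}.\tag{18}
$$
Fix $q\in(1,2)$ with $q\alpha<1$. Since $P(nr_i\le s)\le2s$, the moments $E(\rho_i^*)^q$ are bounded in $n$.

Let $\tilde Y_i$ be the Fréchet mean of the $Y_j$, $j\ne i$, with the probability weights $|L_{ij}|/L_{ii}=H_{ij}/(1-H_{ii})$. By Lemma 1, for any fixed $A\ge1$,
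$$
\mathrm{GCV}(\epsilon)\ge\Theta(\epsilon):=\frac1n\sum_i(\rho_i\wedge A)^2d^2(Y_i,\tilde Y_i).
$$

*Step 2: reduction to a grid.* Let $\beta(\epsilon)=\epsilon\max_jL_{jj}\le1$. By (7) and Lemma 2, row $i$ of $\epsilon\,\partial_\epsilon L$ has $\ell_1$ norm at most $4\beta L_{ii}$. As functions of $\log\epsilon$, both $\log\rho_i$ and the weight vector of $\tilde Y_i$ therefore have speed at most $8\beta$, the latter in $\ell_1$. By the Lipschitz property of the Fréchet mean, $\Theta$ has speed at most $CA^2\beta$.

With probability tending to one, $\min_ir_i\ge n^{-3}$. On this event $\beta(\epsilon)\le Cn^3\epsilon$, so $\Theta$ varies by $O(1/n)$ on $(0,n^{-4}]$. Cover $[n^{-4},Mn^{-\alpha}]$ by a grid $\mathcal G_n$ of $O(\log^2n)$ points with logarithmic spacing at most $1/\log n$. Then
$$
\inf_{0<\epsilon\le Mn^{-\alpha}}\Theta(\epsilon)\ge\min_{\mathcal G_n}\Theta-o_P(1).
$$

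*Step 3: concentration in the responses.* Condition on the predictors. Since $\tilde Y_i$ is then independent of $Y_i$, the mean of $d^2(Y_i,\tilde Y_i)$ is at least $V(X_i)$.

Changing $Y_j$ moves $\tilde Y_i$, $i\ne j$, by at most $D|L_{ij}|/L_{ii}$. Using $(\rho\wedge A)^2\le A\rho$ and the symmetry of $L$, we see that it changes $\Theta$ by at most
$$
\frac{AD^2}n\Big(\rho_j+2\sum_{i\ne j}\frac{|L_{ij}|}{\bar L}\Big)=\frac{3AD^2\rho_j}n.
$$
The conditional variance of $\Theta$ is thus bounded, at every grid point, by
$$
CA^2n^{-2}\Big\{\sum_j(\rho_j^*)^q\Big\}^{2/q}=O_P(n^{2/q-2}).
$$
Chebyshev's inequality and a union bound give, uniformly on $\mathcal G_n$,
$$
\Theta\ge\frac1n\sum_i(\rho_i\wedge A)^2V(X_i)-o_P(1).\tag{19}
$$

*Step 4: concentration in the predictors.* At a grid point, put
$$
S=n^{-1-\alpha}\sum_iL_{ii}\{V(X_i)-V\}.
$$
The entry $L_{ii}$ depends only on the differences $X_j-X_i$, which are jointly independent of $X_i$. Hence $ES=0$.

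Let $S^{(j)}$ be the same sum computed without $X_j$, keeping the factor $n^{-1-\alpha}$. By Lemma 2,
$$
|S-S^{(j)}|\le2D^2n^{-1-\alpha}L_{jj}\le C\rho_j^*/n.
$$
Since $S^{(j)}$ does not depend on $X_j$, each Doob martingale difference of $S$ has $L_q$ norm at most $C/n$. For martingale differences $\xi_j$ and $1\le q\le2$, the inequality of von Bahr and Esseen (1965) states that $E|\sum_j\xi_j|^q\le2\sum_jE|\xi_j|^q$. Thus $E|S|^q\le Cn^{1-q}$. A union bound and (18) give, uniformly on $\mathcal G_n$,
$$
\frac1n\sum_i\rho_iV(X_i)=V+n^\alpha S/\bar L=V+o_P(1).\tag{20}
$$

*Step 5: a strict gap.* For every $\rho\ge0$,
$$
(\rho\wedge A)^2\ge2\rho-1+\tfrac14\mathbf 1\{\rho\le\tfrac12\}-2\rho\,\mathbf 1\{\rho>A\}.
$$
Combining this with (18)–(20) yields
$$
\min_{\mathcal G_n}\Theta\ge V+\frac1{4n}\sum_i\mathbf 1\{\rho_i^*\le\tfrac12\}V(X_i)-\frac{2D^2}n\sum_i\rho_i^*\mathbf 1\{\rho_i^*>A\}-o_P(1).
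$$

Put $s_0=(2C_M)^{1/\alpha}$. The second term on the right has mean $(1-2s_0/n)^{n-1}V/4$. Its variance is $O(1/n)$, because moving one predictor changes at most five nearest neighbor distances. It therefore converges in probability to $2c_M$, where $c_M=e^{-2s_0}V/8$.

The subtracted sum has mean at most $CA^{1-q}$, with $C$ independent of $A$. Hence the upper limit of the probability that the event in (17) fails is $O(A^{1-q})$. That event does not depend on $A$, so letting $A\to\infty$ proves (17). ∎

### A.7 Proof of Theorem 5

*Step 1: a law with nearly tied means.* Fix a law $\nu_*$ with full support. Suppose that every law with full support has a unique mean. Then the mean of $(1-u)\delta_z+u\nu_*$ is unique for all $(u,z)\in[0,1]\times\Omega_Y$, and it is continuous in $(u,z)$ by compactness. This contracts $\Omega_Y$ to a point, contrary to the hypothesis.

So some law $\nu$ with full support has two means $m\ne m'$. The function $\chi(z)=d^2(z,m')-d^2(z,m)$ has mean zero under $\nu$. Its variance $v_0$ is positive, because $\chi$ is continuous and nonconstant.

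For $0<s\le1/2$, give $Y$ the law $(1-s)\nu+s\delta_m$, independently of $X$. Then $f_\oplus\equiv m$, and the growth inequality holds. Moreover,
$$
0\le E\chi(Y)\le sD^2,\qquad\operatorname{var}\chi(Y)\ge v_0/2.
$$

*Step 2: an exchange argument.* Condition on the predictors. Let $\hat Y_i'$ be the fit at $X_i$ after exchanging $Y_i$ and $Y_j$. We claim that
$$
(U_i-U_j)(\hat Y_i)\le(U_i-U_j)(\hat Y_i').
$$
If $H_{ii}>H_{ij}$, this follows by adding the optimality inequalities of the two fits. If $H_{ii}=H_{ij}$, the objectives agree, and so do the fits. By Lemma 2 there is no other case.

By exchangeability, the right side has the law of minus the left side. Hence $EU_i(\hat Y_i)\le EU_j(\hat Y_i)$. Averaging over $j$ with weights $H_{ij}$ gives
$$
\begin{aligned}
EU_i(\hat Y_i)&\le E\min\{J_\epsilon(X_i,m),J_\epsilon(X_i,m')\}\\
&=V+\tfrac12E\chi(Y)-\tfrac12E\Big|\sum_jH_{ij}\chi(Y_j)\Big|\\
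&\le V+sD^2-\tfrac12E|Z_i|,
\end{aligned}
$$
where $Z_i=\sum_jH_{ij}\{\chi(Y_j)-E\chi(Y)\}$.

We have $EZ_i^2\ge v_0\|w(X_i)\|^2/2$ and $EZ_i^4\le3(2D^2)^4\|w(X_i)\|^4$. Hölder's inequality gives
$$
E|Z_i|\ge(EZ_i^2)^{3/2}(EZ_i^4)^{-1/2}\ge c\|w(X_i)\|.
$$

*Step 3: choice of constants.* Take $\epsilon=N^{1+\alpha}n^{-\alpha}$ with $N\ge1$ fixed. Removing the conditioning and using Lemma 2, we obtain, for large $n$,
$$
ET_n(\epsilon)\le V+sD^2-5\gamma,\qquad\gamma=c_1N^{-1/2}.
$$
Here $c_1>0$ does not depend on $s$ or $N$.

By part 3 of Lemma 2, deleting one predictor changes $\operatorname{tr}(I-H)$ by at most two. Hence $\operatorname{var}\bar h=O(1/n)$, and part 4 gives $P(\bar h\le2C/N)\to1$.

Since $\Xi(h)=1+o(\sqrt h)$, we can fix $N$ so large that $\Xi\le1+\gamma/D^2$ on $[0,2C/N]$. Then fix $0<s\le\min(1/2,\gamma/D^2)$, so that $ET_n(\epsilon)\le V-4\gamma$. Markov's inequality gives
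$$
P\{T_n(\epsilon)\le V-2\gamma\}\ge1-\frac{V-4\gamma}{V-2\gamma}\ge\frac{2\gamma}{D^2}.
$$
Thus, with probability at least $2\gamma/D^2-o(1)$, the criterion at $\epsilon$ is at most $V-\gamma$. Because $\Xi\ge1$, on this event $T_n(\hat\epsilon)\le V-\gamma+1/n$. Part 2 of Proposition 2 applies. ∎

## References

Ambrosio, L., Gigli, N. and Savaré, G. (2008). *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Birkhäuser.

Andrews, D. W. K. (1991). Asymptotic optimality of generalized $C_L$, cross-validation, and generalized cross-validation in regression with heteroskedastic errors. *J. Econometrics* 47.

Arlot, S. and Bach, F. (2009). Data-driven calibration of linear estimators with minimal penalties. *Advances in Neural Information Processing Systems* 22.

Bartlett, P. L., Long, P. M., Lugosi, G. and Tsigler, A. (2020). Benign overfitting in linear regression. *Proc. Natl. Acad. Sci.* 117.

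Bellec, P. C., Du, J.-H., Koriyama, T., Patil, P. and Tan, K. (2025). Corrected generalized cross-validation for finite ensembles of penalized estimators. *J. R. Stat. Soc. B* 87.

Bhattacharjee, S., Li, B. and Xue, L. (2025). Nonlinear global Fréchet regression for random objects via weak conditional expectation. *Ann. Statist.* 53. Numbering follows arXiv:2310.07817.

Birgé, L. and Massart, P. (2007). Minimal penalties for Gaussian model selection. *Probab. Theory Related Fields* 138.

Golub, G. H., Heath, M. and Wahba, G. (1979). Generalized cross-validation as a method for choosing a good ridge parameter. *Technometrics* 21.

Li, K.-C. (1986). Asymptotic optimality of $C_L$ and generalized cross-validation in ridge regression with application to spline smoothing. *Ann. Statist.* 14.

Misiakiewicz, T. and Saeed, B. (2024). A non-asymptotic theory of kernel ridge regression: deterministic equivalents, test error, and GCV estimator. arXiv:2403.08938.

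Patil, P., Wu, Y. and Tibshirani, R. J. (2024). Failures and successes of cross-validation for early-stopped gradient descent. *AISTATS*.

Petersen, A. and Müller, H.-G. (2019). Fréchet regression for random objects with Euclidean predictors. *Ann. Statist.* 47.

Rakhlin, A. and Zhai, X. (2019). Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. *COLT*.

Seo, J., Kim, K. and Kim, J. (2026). Semi-supervised kernel ridge Fréchet regression. arXiv:2610.05388.

Sturm, K.-T. (2003). Probability measures on metric spaces of nonpositive curvature. *Contemp. Math.* 338.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* 36.
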